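# List Privacy Against an Adversarial Querier

Claude

*Autonomous unpublished manuscript*

**Abstract.** A querier chooses $n$ functions of a user's data, each with $k$ values, and must receive a response to each that is correct with probability at least $\rho$. The user tries to keep the data out of the querier's final list of $l$ guesses. For every data distribution, we determine the best list privacy against an interactive querier, up to a shift of $O(\log n)$ queries and, for short lists, the mass of the $l$ likeliest data values. Privacy survives unlimited querying exactly when $l<\lfloor 1/\rho\rfloor$. When all queries are announced in advance, we obtain an equally precise but different law, provided that $\rho>1/4$ or the list is long enough. Without this proviso, the number of queries needed is governed by perfect hashing and can be far larger. For repeated queries of a single function, we find the limiting list privacy and its exact exponent of convergence.

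## I. Introduction

A user holds data modeled by a finite-valued random variable (rv) with known probability mass function (pmf). A querier submits functions of the data and is entitled to a response to each that is correct with probability at least $\rho$. It then draws up a list of $l$ data values. The querier selects the functions so as to capture the data in its list, and the user randomizes the responses so as to prevent this. We ask how much privacy remains after $n$ queries.

For instance, a streaming service may ask for the genre of a movie, then its language, then its decade. Each randomized answer may be harmless by itself. The viewer needs to know how many such answers can be given, and whether any protection outlasts an unlimited number of them.

Nageswaran and Narayan introduced list privacy for a single response in [1]. Their earlier paper [2], where $l=1$, also treats independent responses for one fixed function. It finds the limiting privacy for $\rho>1/2$ and leaves optimality unresolved for $\rho\le 1/2$. It also raises, without analyzing it, the case of an adversarial querier that varies the function.

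Our contributions address both questions, for lists of every size. We characterize list privacy against an interactive querier, and achieve it by a mechanism that switches from randomized response to hiding in a small group just before the data would be exposed. We then treat queries announced in one batch and answered independently, which is the response model of [2]. Finally, we determine the asymptotics for a fixed function. We also show that against an adversarial querier, responses other than those of the add-noise type are necessary.

The problem is related to coding for an arbitrarily varying channel under maximal error, whose link with zero-error capacity is due to Ahlswede [3]. For uniform data, $\rho>1/2$ and $l=1$, the leading term of the number of queries follows from a theorem of Csiszár and Körner [4]. The list decoding results in [5], [6] approach the same rate for smaller $\rho$, but with lists that grow as the rate is approached. Our results use the smallest possible list, locate the transition to within $O(\log n)$ queries, and also cover shorter lists, for which reliable decoding is impossible.

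Several ingredients are borrowed. Forming a list and then pruning it goes back to Ahlswede's feedback scheme [7]. Answering uniformly within a block of $\lfloor1/\rho\rfloor$ values comes from [2], and our analysis of randomized response is an information-spectrum bound in the manner of [8]. The hashing quantities are those of [9], [10], [11], in the multiple-separation form studied in [12].

Search with adversarial wrong answers appears for $\rho>1/2$ in [13], and lists of size about $1/\rho$ are familiar from learning with untrusted data [14]. In purpose, our results are a counterpart for $\rho$-recoverability of the reconstruction theorem of Dinur and Nissim [15].

Section II sets up the model. Section III states and proves the results, and Section IV discusses what remains open.

## II. Preliminaries

The data $X$ takes values in $\mathcal X$, $|\mathcal X|=r$, with pmf $P_X>0$. Let $\mathcal Z=\{0,\dots,k-1\}$ and $1\le l<r$. For $A\subseteq\mathcal X$, let $[A]_l$ consist of the $\min\{l,|A|\}$ most probable elements of $A$. Logarithms are natural, and $D(\cdot\|\cdot)$ is Kullback–Leibler divergence.

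We assume $1/k<\rho<1$. For smaller $\rho$ a uniform response reveals nothing, and for $\rho=1$ the user has no choice.

**Definition 1** ([1], [2]). A *$\rho$-recoverable query response* ($\rho$-QR) for $f:\mathcal X\to\mathcal Z$ is a stochastic matrix $W:\mathcal X\to\mathcal Z$ with $W(f(x)|x)\ge\rho$ for all $x$. It is of the *add-noise* type if $W(\cdot|x)$ depends only on $f(x)$.

**Definition 2.** The *list privacy* of responses $Z^n=(Z_1,\dots,Z_n)$ is $\min_g P(X\notin g(Z^n))$, where $g$ maps $\mathcal Z^n$ to subsets of $\mathcal X$ of size at most $l$. We consider three settings.

- *Batch.* The querier announces $f_1,\dots,f_n$. The user then picks a $\rho$-QR $W_t$ for each $f_t$, and $P(Z^n=z^n|X=x)=\prod_t W_t(z_t|x)$. Maximizing list privacy over the $W_t$ and then minimizing over the $f_t$ gives $\pi^{(l)}_{\rm bat}(n)$.
- *Interactive.* Both $f_t$ and its $\rho$-QR $W_t$ may depend on $z^{t-1}$. The same min-max gives $\pi^{(l)}_{\rm int}(n)$.
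- *Fixed function.* This is the batch setting with $f_1=\dots=f_n=f$ for a given surjective $f$. The maximum list privacy is $\pi_f^{(l)}(n)$.

A randomized $g$ does no better than the best deterministic one, so we may use either.

Set
$$q=\lfloor 1/\rho\rfloor,\qquad \theta=\min\{1,l/q\},\qquad \Delta=\mathbb 1(l<q)\,P_X([\mathcal X]_l).$$
Then $1\le q<k$ and $q\rho\le1<(q+1)\rho$.

Let $V$ denote randomized response: $V(i|i)=\rho$, and $V(i'|i)=(1-\rho)/(k-1)$ for $i'\ne i$. The two values of $kV$ are
$$\alpha=k\rho>1,\qquad \beta=k(1-\rho)/(k-1)<1.$$
Let $S_t$ be a random walk from $S_0=0$ whose steps equal $\log\alpha$ with probability $\rho$ and $\log\beta$ otherwise. Define
$$C=\mathbb E S_1=D(\rho\|1/k),\qquad G_n(x)=P\big(S_n\ge-\log P_X(x)\big).\tag{1}$$
Thus $C$ is the capacity of $V$, and $G_n(x)$ is a binomial tail probability.

*Remark*: We use two standard facts.

- Given $X$ and the past, the number of correct responses among $N$ predetermined future positions stochastically dominates $\mathrm{Bin}(N,\rho)$.
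- A sum of $N$ independent terms, each confined to an interval of length one, deviates from its mean by $y$ or more in a given direction with probability at most $e^{-2y^2/N}$. This bound of Hoeffding also holds for sampling without replacement [16]. It holds as well for any function of $N$ independent rvs that changes by at most one when one argument changes [17].

## III. List $\rho$-Privacy Under Many Queries

The user has two defenses. Randomized response slows the querier down, but exposes $x$ once $S_t$ reaches $-\log P_X(x)$. Alternatively, $q$ data values can form a block $B$ and all answer uniformly on $f_t(B)$. The querier may then learn the block quickly, but can never distinguish its members. The results below say how these defenses are best combined, and when nothing else helps.

**Theorem 1.** *There is a constant $c=c(k,\rho,l)$ such that for every $P_X$, every $0<\epsilon<1/2$ and all integers $n>m\ge c\log(n/\epsilon)$,*
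$$\theta\,\mathbb E\,G_{n-m}(X)-\epsilon\ \le\ 1-\pi^{(l)}_{\rm int}(n)\ \le\ \theta\,\mathbb E\,G_{n+m}(X)+\epsilon+\Delta.\tag{2}$$

*Remarks*:

(i) Consider pmfs with entropy $H(X)\to\infty$ and $-\log P_X(X)/H(X)\to1$ in probability, and let $nC/H(X)\to b>0$. List privacy tends to $1$ if $b<1$, and to $\max\{0,1-l/q\}$ if $b>1$.

(ii) The querier in the proof adapts only once and need not know the $\rho$-QRs. The user need not know future queries.

In the batch setting the user sees all the functions at once, and can search for large sets on which none of them takes more than $q$ values. For $j\ge q$, let $p_j$ be the probability that $j+1$ independent uniform symbols of $\mathcal Z$ take at most $q$ distinct values. Put $R_j=-\frac1j\log p_j$. The following condition makes the user's search futile:
$$C<R_j\quad\text{for some } j \text{ with } q\le j\le\max\{l,q\}.\tag{3}$$

**Theorem 2.** *Under (3), there is a constant $c=c(k,\rho,l)$ such that for every $P_X$, every $0<\epsilon<1/2$ and all integers $n>m\ge c\log(n/\epsilon)$,*
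$$\mathbb E\min\{\theta,G_{n-m}(X)\}-\epsilon\ \le\ 1-\pi^{(l)}_{\rm bat}(n)\ \le\ \mathbb E\min\{\theta,G_{n+m}(X)\}+\epsilon+\Delta.\tag{4}$$
*Condition (3) holds whenever $\rho>1/4$, and whenever $l\ge2q\log(q+1)$.*

*Remark*: For $l\ge q$ the laws (2) and (4) coincide. For $l<q$ interaction favors the user, who can then decide when to join a block by observing its own earlier responses.

*Example*: Let $X$ be uniform, $k=3$ and $\rho=1/2$. Then $q=2$, $C=\frac12\log\frac98$, and $S_1$ has standard deviation $\frac12\log2$. Let $r,n\to\infty$ with $(nC-\log r)/(\frac12\sqrt n\log 2)\to b$. With $\Phi$ the standard normal distribution function, the limiting list privacies are as follows.

| | interactive | batch |
|---|---|---|
| $l=1$ | $1-\Phi(b)/2$ | $\max\{1/2,\ 1-\Phi(b)\}$ |
| $l\ge2$ | $1-\Phi(b)$ | $1-\Phi(b)$ |

Some condition like (3) is necessary. Call a subset of $\mathcal X$ *$s$-separated* if at least $s$ of the queried functions take more than $q$ values on it. For $l\ge q$, let $h_s(r)$ be the least number of functions that make every $(l+1)$-subset of an $r$-set $s$-separated. When $l=q$, $h_1(r)$ is the minimum size of a perfect hash family.

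For uniform $X$, let $n^*(r,\epsilon)$ be the least $n$ with $\pi^{(l)}_{\rm bat}(n)\le\epsilon$. Set
$$\nu=\lim_{\epsilon\downarrow0}\limsup_{r\to\infty}\frac{n^*(r,\epsilon)}{\log r},\qquad \kappa=\lim_{s\to\infty}\limsup_{r\to\infty}\frac{h_s(r)}{\log r}.$$

**Theorem 3.** *For every $l\ge q$,*
$$\max\{1/C,\ \kappa\}\ \le\ \nu\ \le\ 1/C+\kappa.$$

*Remark*: Take $\rho=1/(k-1)$, so that $q=k-1$ and, by Pinsker's inequality, $1/C\le k^4/2$. Bhandari and Radhakrishnan [11, Theorem I.3] prove that for $\tau<1/6$, large $k$, large $r$ and $l=\tau k\log k$,
$$h_1(r)=\Omega\big(\exp(k^{1-6\tau}/8)\log r\big).$$
Decreasing $l$ cannot decrease $h_1$. Hence, for $q\le l\le (k\log k)/12$, we have $\nu=\Omega(e^{\sqrt k/8})$, and $\nu/\kappa\to1$ as $k\to\infty$. By contrast, about $(\log r)/C$ queries suffice if the querier may adapt once, or if $l\ge2k\log k$. The order $q\log q$ in Theorem 2 therefore cannot be reduced.

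We turn to a fixed function $f$. Call a partition $\mathcal P$ of $\mathcal X$ *admissible* if $|f(A)|\le q$ for each cell $A$. Let
$$v(\mathcal P)=\sum_{A\in\mathcal P}P_X([A]_l),$$
and let $v^*$ be its minimum over admissible partitions. Let $\mathcal W_A$ be the set of pmfs on $\mathcal Z$ that give mass at least $\rho$ to each element of $f(A)$. Define
$$\Gamma=\min_{\mathcal P,\mathcal G}\ \min_Q\ \max_{A\in\mathcal G}\ \min_{W\in\mathcal W_A}D(Q\|W).\tag{5}$$
Here $\mathcal P$ ranges over admissible partitions with $v(\mathcal P)=v^*$, $\mathcal G$ over subfamilies of $\mathcal P$ with $\sum_{A\in\mathcal G}|[A]_l|>l$, and $Q$ over pmfs on $\mathcal Z$. The choice $\mathcal G=\mathcal P$ always qualifies, since $q<k$ and $l<r$.

**Theorem 4.** *We have $0<\Gamma\le\infty$ and $\pi_f^{(l)}(n)\ge1-v^*$ for all $n$. Moreover,*
$$\lim_{n\to\infty}-\frac1n\log\Big(\pi_f^{(l)}(n)-(1-v^*)\Big)=\Gamma.$$

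*Remark*: Let $l=1$. Let $x_i^*$ be a most probable element of $f^{-1}(i)$, with the values labeled so that $P_X(x_0^*)\ge P_X(x_1^*)\ge\cdots$. The elements $x_0^*,\dots,x_{iq}^*$ occupy at least $i+1$ cells. So the $(i+1)$th largest cell maximum is at least $P_X(x^*_{iq})$, and grouping the inverse images consecutively in blocks of $q$ gives equality. Therefore
$$\lim_n\pi_f^{(1)}(n)=1-\sum_{0\le i<k/q}P_X(x_{iq}^*).$$
The block add-noise scheme is thus asymptotically optimal in the range $\rho\le1/2$ left unresolved in [2].

The proofs need some notation. Given the functions, define the *weight*
$$w(x,z^t)=P_X(x)\prod_{i=1}^t kV(z_i|f_i(x)).$$
For $x\in A\subseteq\mathcal X$, let $I(A)=\{t: f_t\text{ is injective on }A\}$ and
$$a_A(x,z^n)=\sum_{t\in I(A)}\big[\mathbb 1(z_t=f_t(x))-\rho\big].$$

By the pigeonhole principle, an $s$-separated $(j+1)$-set has a $(q+1)$-subset $A$ with $|I(A)|\ge s/2^{j+1}$. At each $t\in I(A)$, at most one member of $A$ agrees with $z_t$. So, with $\gamma=\rho-1/(q+1)>0$,
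$$\min_{x\in A}a_A(x,z^n)\le-\gamma|I(A)|\qquad\text{whenever }|A|=q+1.\tag{6}$$

For $x$ in a given set $\mathcal X_0\subseteq\mathcal X$, let
$$M(x,z^n)=\max_{x'\in\mathcal X_0\setminus\{x\}}\ \min\big\{a_A(y,z^n):\ y\in A\subseteq\{x,x'\}\big\},\tag{7}$$
with $M=-n$ if there is no such $x'$. A large $M$ means that $x$ has a rival: both fit the responses, even on the positions where their function values differ.

By *random functions* we mean that all values $f_t(x)$ are independent and uniform. The next lemma collects the technical facts that we need. It is proved in Appendix A.

**Lemma 5.**

(i) *With $\lambda=\mathbb Ee^{-S_1/2}$, we have $\lambda<1$ and $P(S_t<\log y)\le\sqrt y\,\lambda^t$ for $y>0$.*

(ii) *For $n$ random functions, the probability that some $z^n$ has more than $K$ elements $x$ with $w(x,z^n)\ge y$ is at most $k^ny^{-(K+1)}/(K+1)!$. For $y=1$ and $K=kn$, this is at most $1/3$.*

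(iii) *Let $j\ge q$. Suppose that a set $\mathcal K$ with $|\mathcal K|\le K$ and a group of further queries are determined by earlier responses, and that these queries make every $(j+1)$-subset of $\mathcal K$ $s$-separated. Then the querier can reduce $\mathcal K$ to at most $j$ elements so that, given the earlier responses and $X=x\in\mathcal K$, it deletes $x$ with probability at most $K^q\exp(-\gamma^2s/2^j)$.*

(iv) *There are positive constants $\zeta$, $J$ and $\sigma_0<1$, depending only on $k$ and $\rho$, with the following property. For any fixed $\mathcal X_0$ with $|\mathcal X_0|\le e^{n(C+\zeta)}$, $n$ random functions satisfy, with probability at least $3/4$,*
$$|\{x\in\mathcal X_0: M(x,z^n)\ge-\sigma_0n\}|\le J\quad\text{for every }z^n.$$

(v) *Condition (3) holds if $\rho>1/4$ or $l\ge2q\log(q+1)$.*

### Proof of Theorem 1

Steps 1 and 2 describe the querier and prove the left inequality. Steps 3 and 4 describe the user and prove the right one.

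*Step 1*: Let $N=n-m$. By Lemma 5(ii), there are $N$ functions for which $\mathcal K=\{x:w(x,Z^N)\ge1\}$ always has at most $kN$ elements. The querier asks these first. The weight of $x$ increases with the number of responses that agree with $x$. Binomial domination therefore gives $P(x\in\mathcal K|X=x)\ge G_N(x)$.

*Step 2*: A random function is injective on a given $(q+1)$-set with probability $\eta=1-p_q>0$. For large $c$ we have $(kn)^{q+1}e^{-\eta^2m/2}<1$. So there are $m$ functions that make every $(q+1)$-subset of $\mathcal K$ $(\eta m/2)$-separated.

The querier asks these and applies Lemma 5(iii) with $j=q$. For large $c$, the deletion probability is at most $\epsilon$. It then lists $l$ of the remaining elements uniformly at random, or all of them if at most $l$ remain. Each remaining element is listed with probability at least $\theta$, which proves the left inequality.

*Step 3*: Let $\delta=\epsilon/(4\alpha ln)$. Let $T(x)$ be the least $t\in\{0,\dots,n\}$ with $w(x,Z^t)>\delta$, and put $T(x)=\infty$ if there is none.

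At each time $t$, the user sorts $\{x:T(x)=t\}$ in nonincreasing order of $w(x,Z^t)$. It cuts this set into consecutive blocks of $q$ elements, the last possibly shorter. These blocks are determined by $Z^t$.

With data $x$, the user answers query $t$ by $V(\cdot|f_t(x))$ if $T(x)\ge t$. Otherwise it answers uniformly on $f_t(B)$, where $B$ is the block of $x$. This is a $\rho$-QR because $|f_t(B)|\le q$.

*Step 4*: Fix any estimator $g$. For every history $z^t$ along which $T(x)\ge t$,
$$P(X=x,Z^t=z^t)=k^{-t}w(x,z^t).\tag{8}$$
It follows that $P(X\in g(Z^n),\,T(X)=\infty)\le l\delta$.

Consider a block $B$ formed at time $t$ after history $z^t$. All its members induce the same conditional law on the later responses. By (8), $P(Z^t=z^t,\,X\in B\cap g(Z^n))$ is at most $k^{-t}$ times the sum of the $l$ largest weights in $B$.

If $l\ge q$, that sum is the total weight of $B$. If $l<q$ and $B$ is not the first block, the sum is at most $l/q$ times the total weight of the preceding block. For the first block it is at most $P_X([\mathcal X]_l)$ when $t=0$. It is at most $l\alpha\delta$ when $t\ge1$, since one response multiplies a weight by at most $\alpha$.

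Summing over blocks, histories and times gives
$$P(X\in g(Z^n))\le\theta P(T(X)\le n)+\Delta+nl\alpha\delta+l\delta\le\theta P(T(X)\le n)+\Delta+\epsilon/2.$$

Given $X=x$, the weight of $x$ evolves as $P_X(x)e^{S_t}$ up to time $T(x)$, whatever the queries. Suppose this process first exceeds $\delta$ at time $t\le n$ but is below $1$ at time $n+m$. Then $S_{n+m}-S_t<\log(1/\delta)$. Conditioning on $t$ and using Lemma 5(i),
$$P(T(X)\le n)\le\mathbb E\,G_{n+m}(X)+\delta^{-1/2}\lambda^m.$$
The last term is at most $\epsilon/2$ for large $c$. ∎

### Proof of Theorem 2

The final assertion is Lemma 5(v). Step 1 proves the right inequality in (4), and Steps 2–5 prove the left one.

*Step 1 (the user)*: Let $\mathcal A=\{x:G_{n+m}(x)>\theta\}$. Sort $\mathcal A$ by $P_X$ and cut it into blocks of $q$ elements, which answer as above from the first query on. All other elements use $V$.

As in the preceding proof, $\mathcal A$ contributes at most $\theta P_X(\mathcal A)+\Delta$ to the querier's success probability. By (8), for any $\delta>0$ the other elements contribute at most
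$$l\delta+\sum_{x\notin\mathcal A}P_X(x)\,P\big(P_X(x)e^{S_n}>\delta\big).\tag{9}$$
By Lemma 5(i), the last probability is at most $G_{n+m}(x)+\delta^{-1/2}\lambda^m$. Taking $\delta=\epsilon/(2l)$ and $c$ large proves the right inequality.

*Step 2 (the functions)*: Take $j$ from (3) and $\zeta,J,\sigma_0$ from Lemma 5(iv). Fix $R$ with $C<R<\min\{R_j,C+\zeta\}$. Let $\mathcal X_0=\{x:P_X(x)\ge e^{-nR}\}$, so that $|\mathcal X_0|\le e^{nR}$.

As $\eta\downarrow0$, $D(\eta\|1-p_j)\to jR_j$. So we can fix $0<\eta<1-p_j$ with $\xi=D(\eta\|1-p_j)-jR>0$.

Choose random functions. Obtain $\mathcal X_1$ from $\mathcal X_0$ by removing all members of every $(j+1)$-subset of $\mathcal X_0$ that is not $\eta n$-separated. By the Chernoff and union bounds, a given element is removed with probability at most $e^{-n\xi}$.

By Markov's inequality and Lemma 5(ii), (iv), the following hold together with probability at least $1-\frac14-\frac13-\frac14>0$:

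- $P_X(\mathcal X_0\setminus\mathcal X_1)\le4e^{-n\xi}$;
- for every $z^n$, at most $kn$ elements have $w(x,z^n)\ge1$;
- for every $z^n$, at most $J$ elements of $\mathcal X_0$ have $M(x,z^n)\ge-\sigma_0n$.

Fix such functions. For $x\notin\mathcal X_0$, the bound $G_{n-m}(x)\le P(S_{n-m}\ge nR)$ is exponentially small in $n$, because $R>C$. Hence the elements outside $\mathcal X_1$ contribute exponentially little to $\mathbb E\min\{\theta,G_{n-m}(X)\}$.

*Step 3 (the estimator)*: Fix $\sigma>0$ with $4\sigma\le\sigma_0$ and $\sigma<\gamma\eta/2^{j+1}$. Let $K=kn+J$ and $u=\lceil c_1\log(n/\epsilon)\rceil$, with the constant $c_1$ so large that
$$2K^qe^{-\sigma^2u/2}\le\epsilon/4.\tag{10}$$
For large $c$ we have $u\le\sigma n$. For $i\in\{0,u\}$, define
$$\mathcal K_i(z^n)=\big\{x\in\mathcal X_1:\ w(x,z^n)\ge(\alpha/\beta)^i\ \text{ or }\ M(x,z^n)\ge-4\sigma n+i\big\}.$$
Then $|\mathcal K_0(z^n)|\le K$. Changing one response changes $w$ by a factor of at most $\alpha/\beta$, and $M$ by at most one. Thus
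$$\mathcal K_u(z^n)\subseteq\mathcal K_0(\tilde z^n)\quad\text{if $z^n$ and $\tilde z^n$ differ in at most $u$ positions.}\tag{11}$$

Say that $x\in\mathcal K_u(z^n)$ *survives* if $a_A(x,z^n)\ge-\sigma n$ for every $A$ with $x\in A\subseteq\mathcal K_u(z^n)$ and $|A|\le q+1$. Every $(j+1)$-subset of $\mathcal X_1$ is $\eta n$-separated. By (6) and the choice of $\sigma$, there are at most $j$ survivors.

The querier lists $l$ survivors uniformly at random, or all of them if there are at most $l$. This rule has two properties:

(a) Each survivor is listed with probability at least $\theta$.

(b) A survivor $x$ with $M(x,z^n)<-\sigma n$ is the only survivor, by (7), and so is certainly listed.

*Step 4 (the true value is rarely rejected)*: The sets $A$ depend on the responses used to test them, so a direct union bound is not valid. We remove this dependence by sampling.

Fix any $\rho$-QRs and condition on $X=x\in\mathcal X_1$. Let $\mathcal E$ be the event that $x\in\mathcal K_u(Z^n)$ but $x$ does not survive. Let $U$ be an independent, uniformly random $u$-subset of $\{1,\dots,n\}$. Write $a_A^U$ for the sum defining $a_A(x,Z^n)$, restricted to $t\in U$. Let $\tilde Z^n$ be $Z^n$ with the entries in $U$ replaced by $0$. Let $\mathcal E'$ be the event that
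$$a_A^U\le-\sigma u/2\quad\text{for some $A$ with }x\in A\subseteq\mathcal K_0(\tilde Z^n),\ |A|\le q+1.$$

Given a value of $Z^n$ in $\mathcal E$, fix a set $A$ that rejects $x$. The conditional mean of $a_A^U$ is below $-\sigma u$. By Hoeffding's bound for sampling without replacement, together with (10) and (11), $P(\mathcal E'|Z^n)\ge1/2$ on $\mathcal E$.

On the other hand, given $(U,\tilde Z^n)$, the set $\mathcal K_0(\tilde Z^n)$ is fixed and offers at most $K^q$ choices of $A$. The responses in $U$ are still independent, each correct with probability at least $\rho$. So $P(\mathcal E')\le K^qe^{-\sigma^2u/2}$. Therefore $P(\mathcal E)\le2P(\mathcal E')\le\epsilon/4$.

*Step 5 (a dichotomy)*: Still given $X=x$, let $\mu$ be the mean of $M(x,Z^n)$. The responses are independent, so $M(x,Z^n)$ deviates from $\mu$ by $\sigma n$ or more in a given direction with probability at most $e^{-2\sigma^2n}$.

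Suppose $\mu\ge-2\sigma n$. Outside such a deviation, $M\ge-3\sigma n\ge-4\sigma n+u$, so $x\in\mathcal K_u(Z^n)$. By (a) and Step 4, $x$ is listed with probability at least
$$\theta-\epsilon/4-e^{-2\sigma^2n}.$$

Suppose instead that $\mu<-2\sigma n$. Outside such a deviation, $M<-\sigma n$. Binomial domination and Lemma 5(i) give
$$P\big(w(x,Z^n)\ge(\alpha/\beta)^u\big)\ge G_{n-m}(x)-(\alpha/\beta)^{u/2}\lambda^m.$$
By (b) and Step 4, $x$ is listed with probability at least
$$G_{n-m}(x)-(\alpha/\beta)^{u/2}\lambda^m-\epsilon/4-e^{-2\sigma^2n}.$$

Average over $x\in\mathcal X_1$. Since $n>m\ge c\log(n/\epsilon)$, these error terms and those of Step 2 total at most $\epsilon$ for large $c$. ∎

### Proof of Theorem 3

*Step 1*: Let all elements use $V$, and apply (9) with $\mathcal A=\emptyset$ and $\delta=1/(4l)$. For any $\tau>0$, the querier's success probability is at most $1/4+o(1)$ as $r\to\infty$, uniformly over $n\le(1-\tau)(\log r)/C$. Hence $\nu\ge1/C$.

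*Step 2*: Suppose $n<h_s(\lceil r/2\rceil)$. Whatever the functions, every $\lceil r/2\rceil$-subset of $\mathcal X$ contains an $(l+1)$-set that is not $s$-separated. Extract such sets greedily, obtaining at least $r/(2(l+1))$ disjoint ones.

The members of each extracted set $A$ answer uniformly on $f_t(A)$ when $|f_t(A)|\le q$. All other answers use $V$. Every entry of $V$ is at least $\beta/k$, so
$$\sum_{z^n}\min_{x\in A}P(z^n|x)\ge\beta^{s-1}.$$
Every list omits a member of each $A$. List privacy is therefore at least $\beta^{s-1}/(2(l+1))$. For smaller $\epsilon$ we get $n^*(r,\epsilon)\ge h_s(\lceil r/2\rceil)$, and thus $\nu\ge\kappa$.

*Step 3*: Fix $0<\tau<C/2$, and let $N=\lceil(\log r)/(C-2\tau)\rceil$ and $K=\lceil(\log k)/\tau\rceil$. By Lemma 5(ii), there are $N$ functions for which $\mathcal K=\{x:w(x,Z^N)\ge e^{\tau N}\}$ always has at most $K$ elements. Also,
$$P(X\in\mathcal K)\ge P(S_N\ge N(C-\tau))\to1.$$
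Append $h_s(r)$ functions that make every $(l+1)$-subset of $\mathcal X$ $s$-separated, and apply Lemma 5(iii) with $j=l$. The deletion probability is below $\epsilon/2$ for some $s$ that does not depend on $r$. Hence $\nu\le1/(C-2\tau)+\kappa$. Let $\tau\downarrow0$. ∎

### Proof of Theorem 4

*Step 1*: The minima in (5) are attained, by compactness and lower semicontinuity. If $\Gamma=0$, some $Q$ lies in $\mathcal W_A$ for every $A\in\mathcal G$. The union of these cells then has at most $q$ function values. Merging them keeps the partition admissible and strictly lowers $v$, which is impossible. So $\Gamma>0$.

*Step 2*: Take minimizers $\mathcal P,\mathcal G,Q,W_A$ in (5), and any $W_A\in\mathcal W_A$ for cells outside $\mathcal G$. Let every $x\in A$ use the row $W_A$ for all queries. Put $\Lambda=\bigcup_{A\in\mathcal P}[A]_l$, so that $P_X(\Lambda)=v^*$.

Within a cell, posterior probabilities are ordered as the priors are. So an optimal list can always be chosen inside $\Lambda$. It must omit an element of $\bigcup_{A\in\mathcal G}[A]_l$. Hence
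$$\pi_f^{(l)}(n)\ge1-v^*+\Big(\min_xP_X(x)\Big)\sum_{z^n}\min_{A\in\mathcal G}W_A^n(z^n).$$
If $\Gamma<\infty$, choose types $Q_n\to Q$ supported within the support of $Q$. Restricting the sum to sequences of type $Q_n$ bounds it below by
$$(n+1)^{-k}\exp\Big(-n\max_{A\in\mathcal G}D(Q_n\|W_A)\Big)=e^{-n\Gamma-o(n)}.$$

*Step 3*: For each $n$, take optimal $\rho$-QRs and let $\overline W_{n,x}=\frac1n\sum_tW_t(\cdot|x)$. By compactness, it suffices to prove the matching bound along subsequences on which all these averages converge.

Let $\mathcal P$ partition $\mathcal X$ according to the limits. The common limit on a cell $A$ lies in $\mathcal W_A$, so $\mathcal P$ is admissible. The type of $Z^n$ identifies the cell of $X$ with probability tending to one. So the querier succeeds with probability at least $v(\mathcal P)-o(1)$. By Step 2, this forces $v(\mathcal P)=v^*$.

Define $\Lambda$ from this partition as before. On observing type $Q$, let the querier list the $l$ elements $x\in\Lambda$ with the smallest $D(Q\|\overline W_{n,x})$. Any omitted $x\in\Lambda$ has divergence at least
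$$\Gamma_n=\min_{B\subseteq\Lambda,\,|B|=l+1}\ \min_{Q'}\ \max_{y\in B}D(Q'\|\overline W_{n,y}).$$

Given $X=x$, type $Q$ has probability at most $\exp(-nD(Q\|\overline W_{n,x}))$. Indeed, the probability is zero if the divergence is infinite. Otherwise, apply Markov's inequality to $\prod_tQ(Z_t)/\overline W_{n,x}(Z_t)$, whose mean is at most one by the arithmetic–geometric mean inequality. Consequently,
$$\pi_f^{(l)}(n)\le1-v^*+(n+1)^ke^{-n\Gamma_n}.$$
For each $B$, the cells that meet it form a family $\mathcal G$ allowed in (5). Compactness and joint lower semicontinuity of divergence give $\liminf\Gamma_n\ge\Gamma$. ∎

*Remark*: It is asked in [1] whether responses other than add-noise ones are ever needed. Against an adversarial querier they are.

Let a batch contain every function $f:\mathcal X\to\mathcal Z$, each repeated a growing number of times, and suppose that all responses are add-noise. Along a subsequence, the averaged responses to $f$ converge to a matrix $V_f:\mathcal Z\to\mathcal Z$. Its rows are not all equal, since $\rho>1/k$. Call $x$ and $x'$ equivalent if $V_f(\cdot|f(x))=V_f(\cdot|f(x'))$ for all $f$. The querier asymptotically learns the class of $X$.

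If the classes $A$ satisfied $\sum_A(|A|-1)\ge k-1$, some $f$ would map them onto a chain of overlapping intervals covering $\mathcal Z$. All rows of that $V_f$ would then be equal, a contradiction. So guessing one representative per class misses at most $k-2$ data values, and limiting list privacy is at most $(k-2)\max_xP_X(x)$. For $l<q$, blocks of data values guarantee at least $1-l/q-\Delta$ for every $n$.

## IV. Discussion

Theorems 1 and 2 show how much protection $\rho$-recoverable responses can offer. Against lists of size at least $\lfloor1/\rho\rfloor$, and in the settings those theorems cover, no mechanism outlasts randomized response by more than $O(\log n)$ queries. Against shorter lists, a fixed amount of privacy can be kept forever, but in general only by responses that use more of the data than the function value.

Three questions remain. First, when (3) fails, Theorem 3 determines $\nu$ only within a factor of two, and in terms of a hashing constant that is itself unknown. Is $\nu=\max\{1/C,\kappa\}$ always? Second, what replaces $\Delta$ when a few data values carry much of the probability? Third, can the shift of $O(\log n)$ queries be reduced to a constant by a suitable recentering?

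## Appendix A: Proof of Lemma 5

(i) We have $\lambda=\sum_i\sqrt{V(i|0)/k}$. This is below one by the Cauchy–Schwarz inequality, since $V(\cdot|0)$ is not uniform. Now apply Markov's inequality to $e^{-S_t/2}$.

(ii) For fixed $z^n$, the weights $w(x,z^n)$ are independent with means $P_X(x)$. The events $\{w(x,z^n)\ge y\}$ are therefore independent, with probabilities summing to at most $1/y$. So $K+1$ of them occur with probability at most $y^{-(K+1)}/(K+1)!$. Sum over $z^n$. The last claim follows from $(kn+1)!\ge3(k!)^n\ge3k^n$.

(iii) Compute $I(A)$ and $a_A$ using only the further queries. Delete $x'$ if $a_A(x',\cdot)\le-\gamma|I(A)|$ for some $(q+1)$-set $A$ with $x'\in A\subseteq\mathcal K$ and $|I(A)|\ge s/2^{j+1}$. By (6), no $j+1$ elements remain.

At most $K^q$ such sets contain the true value $x$. By binomial domination and Hoeffding's bound, each deletes it with probability at most $e^{-2\gamma^2|I(A)|}\le e^{-\gamma^2s/2^j}$.

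(iv) Put
$$d=\frac{\rho(1-\rho)(k\rho-1)}{4(k-1)},\qquad\zeta=\frac{2d^2}5,\qquad\sigma_0=\min\Big\{d,\frac{\zeta}{\log(\alpha/\beta)}\Big\}.$$
Fix $z^n$. Call $x$ *close* if $a_{\{x\}}(x,z^n)\ge-\sigma_0n$.

Compare the uniform law of the word $(f_t(x))_{t\le n}$ with the tilted law $\prod_tV(\cdot|z_t)$. The likelihood ratio of tilted to uniform is
$$\exp\big(nC+a_{\{x\}}(x,z^n)\log(\alpha/\beta)\big),$$
which is at least $e^{n(C-\zeta)}$ when $x$ is close. So $x$ is close with probability at most $e^{-n(C-\zeta)}$.

Now fix a close word for $x$, agreeing with $z^n$ in a fraction $p\ge\rho-\sigma_0$ of the positions. Draw the word of $x'$ from the tilted law. Position $t$ contributes to $a_{\{x,x'\}}(x',z^n)$ a term with mean $-\rho(1-\rho)$ if $f_t(x)=z_t$, and mean $\rho(1-\rho)/(k-1)$ otherwise. The total mean is
$$-n\rho(1-\rho)\frac{kp-1}{k-1}\le-2dn,$$
because $\sigma_0\le d\le(k\rho-1)/(2k)$. By Hoeffding's bound, the sum is at least $-\sigma_0n$ with tilted probability at most $e^{-2d^2n}=e^{-5\zeta n}$.

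Join $x,x'\in\mathcal X_0$ by an edge if the inner minimum in (7) is at least $-\sigma_0n$. Both ends of an edge are close. Returning to the uniform law, given a close word for $x$, a specified $x'$ is adjacent to $x$ with probability at most $e^{-n(C+4\zeta)}$.

The words are independent. So a matching with $i$ edges exists with probability at most
$$\big(e^{2n(C+\zeta)}e^{-n(C-\zeta)}e^{-n(C+4\zeta)}\big)^i=e^{-in\zeta}.$$
Likewise, a vertex of degree at least $i$ exists with probability at most $e^{2n\zeta}e^{-3in\zeta}\le e^{-in\zeta}$.

Take $i=\lceil\log(8k)/\zeta\rceil$ and sum over $z^n$. With probability at least $1-2\cdot8^{-n}\ge3/4$, neither structure occurs for any $z^n$. The endpoints of a maximal matching meet every edge, so each graph then has at most $J=2i^2$ nonisolated vertices. These are exactly the $x$ with $M(x,z^n)\ge-\sigma_0n$.

(v) The condition $\rho>1/4$ means $q\le3$, and in this case we take $j=q$. Note that $C\le D(1/q\|1/k)$.

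For $q=1$, we have $C<\log k=R_1$.

For $q=2$, we have $k\ge3$ and
$$p_2=\frac{3k-2}{k^2}<\frac{4(k-1)}{k^2}=e^{-2D(1/2\|1/k)}.$$

For $q=3$, we have $k\ge4$ and
$$p_3=\frac{6k^2-11k+6}{k^3}<\frac{27(k-1)^2}{4k^3}=e^{-3D(1/3\|1/k)},$$
the difference being $(3k-1)(k-3)/(4k^3)$.

Finally, let $q\ge4$ and $l\ge2q\log(q+1)$, and take $j=l$. Convexity of $y\mapsto-\log(1-qy)$ on $[0,1/(q+1)]$ gives
$$\log\binom kq=-\sum_{i=q+1}^k\log\Big(1-\frac qi\Big)\le(q+1)\log(q+1)\sum_{i=q+1}^k\frac1i\le(q+1)\log(q+1)\log\frac kq.$$
Since $p_l\le\binom kq(q/k)^{l+1}$ and $l(1-1/q)\ge(q+1)\log(q+1)$,
$$lR_l\ge\big[l+1-(q+1)\log(q+1)\big]\log\frac kq>\frac lq\log\frac kq\ge l\,D(1/q\|1/k)\ge lC.$$
This proves (3). ∎

## References

[1] A. Nageswaran and P. Narayan, "List privacy under function recoverability," arXiv:2307.05828, 2023.

[2] A. Nageswaran and P. Narayan, "Data privacy for a ρ-recoverable function," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

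[3] R. Ahlswede, "A note on the existence of the weak capacity for channels with arbitrarily varying channel probability functions and its relation to Shannon's zero error capacity," *Ann. Math. Statist.*, vol. 41, 1970.

[4] I. Csiszár and J. Körner, "On the capacity of the arbitrarily varying channel for maximum probability of error," *Z. Wahrsch. Verw. Gebiete*, vol. 57, 1981.

[5] R. Ahlswede, "The maximal error capacity of arbitrarily varying channels for constant list sizes," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[6] A. D. Sarwate and M. Gastpar, "List-decoding for the arbitrarily varying channel under state constraints," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[7] R. Ahlswede, "Channels with arbitrarily varying channel probability functions in the presence of noiseless feedback," *Z. Wahrsch. Verw. Gebiete*, vol. 25, 1973.

[8] S. Verdú and T. S. Han, "A general formula for channel capacity," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

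[9] M. L. Fredman and J. Komlós, "On the size of separating systems and families of perfect hash functions," *SIAM J. Algebraic Discrete Methods*, vol. 5, 1984.

[10] P. Elias, "Zero error capacity under list decoding," *IEEE Trans. Inf. Theory*, vol. 34, 1988.

[11] S. Bhandari and J. Radhakrishnan, "Bounds on the zero-error list-decoding capacity of the q/(q−1) channel," arXiv:1802.08396, 2018.

[12] A. Bishnoi, B. Kielak, B. Kovács, Z. L. Nagy, G. Somlai, M. Vizer and Z. Zheng, "The generalized trifference problem," arXiv:2505.07706, 2025.

[13] E. Emamjomeh-Zadeh, D. Kempe and V. Singhal, "Deterministic and probabilistic binary search in graphs," *Proc. STOC*, 2016.

[14] M. Charikar, J. Steinhardt and G. Valiant, "Learning from untrusted data," *Proc. STOC*, 2017.

[15] I. Dinur and K. Nissim, "Revealing information while preserving privacy," *Proc. PODS*, 2003.

[16] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

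[17] C. McDiarmid, "On the method of bounded differences," *Surveys in Combinatorics*, 1989.
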